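\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Rema}{Remark}[section]
\newtheorem{TheoPrinc}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}

\title{BOUNDING THE CONTRAST OF SENSORY INDUCED HALLUCINATIONS IN ISOTROPIC NEURAL FIELDS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tamekue, Prandi and Chitour reproduced the illusory rings of MacKay and of Billock and Tsou, as black and white images, with an isotropic neural field in its contraction regime. We determine how much contrast such rings can carry. Consider their static stimuli, a response function with slope in $[0,1]$ and bounded second derivative, and a radial kernel in which excitation does not exceed inhibition. We prove that an illusory tunnel with $N$ periods has amplitude $O(N^{-3/2})$, as measured by a windowed Fourier coefficient, uniformly in the kernel and up to the contraction threshold. Explicit radial kernels attain this order for both experiments. Isotropy is the obstruction: non-radial kernels reach the order $N^{-1}$, and an amplitude independent of $N$ for suitable response functions that are linear near rest.
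\end{abstract}

\section{Introduction}

Illusory contours induced by geometric stimuli are a way of testing models of the connections in the primary visual cortex V1. In the experiments of MacKay \cite{mackay} and of Billock and Tsou \cite{bt}, a funnel pattern (rays) makes the observer see a tunnel pattern (concentric rings).

Tamekue, Prandi and Chitour \cite{tpc} model both experiments by the Amari equation \cite{amari}
\begin{equation}\label{eq:nf}
\partial_t a=-a+\mu\,\omega*f(a)+I ,
\end{equation}
where the decay rate has been normalised to $1$. The kernel $\omega$ is radial, and the coupling satisfies $\mu<\mu_0:=1/\|\omega\|_1$, so that each static input $I$ has a unique stationary output $\Psi(I)$. In their simulations, made at $\mu=0.99\mu_0$, the sign of $\Psi(I)$ displays the expected rings. They infer that anisotropic connections are not needed to account for the observations of \cite{bt}, whose authors had suggested otherwise.

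However, a picture of the sign does not show how strong the rings are. For a linear response and a particular difference of Gaussians (DoG), their profile is asymptotic to an exponentially damped cosine \cite{tpc2,tpc3}; see \cite{bp} for flickering inputs, and \cite{tpc4} for the role of the shape of $f$. Extended patterns are obtained in \cite{nicks}, but in another model and close to a bifurcation. These results leave open whether a better radial kernel, a coupling closer to $\mu_0$, or the non-linearity could make the model of \cite{tpc} produce many rings of appreciable contrast. The known Lipschitz constant of $\Psi$ on $L^\infty$, namely $\mu_0/(\mu_0-\mu)$ \cite[Proposition 3.5]{tpc3}, does not exclude this, since it blows up at the threshold.

We answer this question, for response functions with $0\le f'\le1$ and $f''$ bounded. We first show that the blow-up cannot be caused by inhibition when the kernel is radial. The increments of $\Psi$ are dominated pointwise by convolution with a positive radial measure of mass at most $33/(1-\mu\int\omega)$ (Proposition~\ref{prop:dom}). We then prove the main estimate (Theorem~\ref{thm:main}): for the stimuli of \cite{tpc}, a tunnel with $N$ periods has amplitude $O(N^{-3/2})$, uniformly over radial kernels with $\int\omega\le0$ and over $\mu<\mu_0$. For rings with arbitrary spacing the bound is $O(N^{-1})$.

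Finally, we construct examples. Both exponents are optimal, in particular for the two non-linearities used in \cite{tpc} (Theorem~\ref{thm:sharp}). For kernels that are even but not radial the first bound fails, and for some response functions there is no decay in $N$ at all (Theorem~\ref{thm:aniso}).

\section{Retino-cortical map and contrast of rings}

The point of the visual field with polar coordinates $(r,\theta)$ is represented in V1 by $(x_1,x_2)=(\log r,\theta)$. Funnels are thus functions of $x_2$, and tunnels are functions of $x_1$. As in \cite{tpc}, we identify V1 with $\R^2$. We dilate the plane so that the funnel has period $2\pi$; this changes none of the quantities $\mu_0$, $\Gamma$, $T_N$, $R_N$ used below.

Let $\T=\R/2\pi\Z$. For a function $g$ on $\T$, we write $\langle g\rangle$ for its mean and $\|g\|_{\Lip}=\|g\|_\infty+\Lip g$. We consider the inputs
\begin{equation}\label{eq:input}
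I(x)=p(x_2)+\chi_{[-\ell,0)}(x_1)\,g(x_2),\qquad 0<\ell\le\infty,
\end{equation}
where $p,g:\T\to\R$ are Lipschitz. With $\ell=\infty$, the MacKay input is $p=\cos$, $g=\varepsilon$, and the Billock--Tsou input is $p=0$, $g=\cos$. Up to a similarity, all four inputs simulated in \cite{tpc} have the form \eqref{eq:input}. On the half-plane $x_1\ge0$ the input does not depend on $x_1$, so any ring found there is illusory.

Fix an integer $N\ge2$. To a window $[t_0,t_0+L]\subset[0,\infty)$ we associate
\[
q=\frac{2\pi N}{L},\qquad \eta(t)=\sin^2\Big(\frac{\pi(t-t_0)}{L}\Big)\chi_{[t_0,t_0+L]}(t).
\]
The \emph{tunnel amplitude} of a pattern $u:\R^2\to\R$ is
\begin{equation}\label{eq:T}
T_N(u)=\sup_{t_0\ge0,\ L>0,\ x_2\in\R}\ \frac4L\,\Big|\int_\R u(t,x_2)\,\eta(t)\,e^{iqt}\,dt\Big| .
\end{equation}
Constants do not contribute to the integral. If $u(t,x_2)=u_0+u_1\cos(qt+\varphi)$ on the window, the expression in \eqref{eq:T} equals $|u_1|$. If $u(\cdot,x_2)-u_0$ merely has the sign of $\cos(qt+\varphi)$ there, so that its binary image is a tunnel, then
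\[
\frac4L\int_\R|u(t,x_2)-u_0|\,|\cos(qt+\varphi)|\,\eta(t)\,dt\le T_N(u).
\]
Hence $T_N$ bounds the average activity behind such an image.

For rings with arbitrary spacing, let $R_N(u)$ be the supremum of the numbers $\rho$ for which there are $x_2,u_0\in\R$ and $0\le t_0<\dots<t_{2N}$ with $(-1)^j(u(t_j,x_2)-u_0)\ge\rho$ for all $j$.

\section{Neural fields in the contraction regime}

Throughout the paper, $\omega\in L^1(\R^2)$ is real, $0<\mu<\mu_0$, and
\[
f\in C^2(\R),\qquad 0\le f'\le1,\qquad \|f''\|_\infty<\infty .
\]
We do not require $f$ to be odd. Set $k=\mu\omega$. By the contraction principle, for each bounded Borel input $I$ there is a unique bounded Borel function $u=\Psi(I)$ such that $u=I+k*f(u)$ at every point. It attracts all bounded solutions of \eqref{eq:nf}, as in \cite[Proposition 1]{tpc}. The function $u-I$ is uniformly continuous, and $\Psi$ commutes with translations.

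We write $\hat\omega(\xi)=\int\omega(x)e^{-i\langle \xi,x\rangle}dx$ and
\[
\Gamma=\frac{1}{1-\mu\hat\omega(0)}>\frac12 .
\]
This is the gain of the linear field on constant inputs. One has $\Gamma\le1$ whenever excitation does not exceed inhibition, that is, $\hat\omega(0)\le0$.

We denote by $\sigma_r$ the uniform probability measure on the circle $|x|=r$, and by $\Var(\,\cdot\,;J)$ the total variation on an interval $J$. The letters $c$ and $C$, and the symbol $O(\cdot)$ in proofs, stand for positive absolute constants.

\section{Theoretical results}

Inhibition resonates when paths with an even and with an odd number of inhibitory steps end in different places. The next lemma shows that isotropy prevents this. The use of overlapping consecutive powers goes back to the zero--two law of Ornstein and Sucheston \cite{os}, and the smoothing effect of convolving radial measures is studied in \cite{ragozin}. We need an overlap that does not depend on the measure.

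\begin{lem}\label{lem:overlap}
Every radial probability density $P$ on $\R^2$ satisfies
\[
\int_{\R^2}\min(P^{*2},P^{*3})\ \ge\ \frac{19}{27}\cdot\frac2\pi\Big(1-\frac1\pi\Big)>0.305 .
\]
\end{lem}

\begin{proof}
Let $a\ge b>0$, and let $U_{a,b}$ be the uniform probability density on the annulus $\mathcal A=\{a-b<|x|<a+b\}$, which has area $4\pi ab$. Under $\sigma_a*\sigma_b$, the variable $|x|^2$ is distributed as $a^2+b^2+2ab\cos\theta$ with $\theta$ uniform. Its density on $((a-b)^2,(a+b)^2)$ is therefore at least $1/(2\pi ab)$. Under $U_{a,b}$ its density is $1/(4ab)$. Both measures are radial, so
\begin{equation}\label{eq:annulus}
\sigma_a*\sigma_b\ge\tfrac2\pi\,U_{a,b}.
\end{equation}
Translating a disc of radius $r$ by $z$ uncovers an area at most $2r|z|$. For $|z|\le b$ this gives
\[
|\mathcal A\setminus(\mathcal A+z)|\le2(a+b)b+2(a-b)b=|\mathcal A|/\pi .
\]
If $\gamma$ is a probability measure on $\{|z|\le b\}$, then $U_{a,b}*\gamma\le1/|\mathcal A|$, and hence
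\begin{equation}\label{eq:shift}
\int\min(U_{a,b},U_{a,b}*\gamma)=\int_{\mathcal A}U_{a,b}*\gamma\ge1-\frac1\pi .
\end{equation}

Now write $P=\int_0^1\sigma_{r(s)}ds$ with $r$ positive and non-decreasing on $(0,1)$. The probability measure $\gamma_t=t^{-1}\int_0^t\sigma_{r(\tau)}d\tau$ is carried by $\{|z|\le r(t)\}$. Ordering the variables, we have
\[
P^{*2}=\iint_{0<t<s<1}2\,\sigma_{r(s)}*\sigma_{r(t)}\,ds\,dt,\qquad
P^{*3}=\iint_{0<t<s<1}6t\,\sigma_{r(s)}*\sigma_{r(t)}*\gamma_t\,ds\,dt .
\]
By \eqref{eq:annulus} and \eqref{eq:shift}, their overlap is at least $\frac2\pi(1-\frac1\pi)\int_0^1(1-t)\min(2,6t)\,dt$. The last integral equals $19/27$.
\end{proof}

\begin{prop}\label{prop:dom}
Let $\omega$ be radial and $\mu<\mu_0$. There is a positive radial measure $\M$, depending only on $k$ and of mass at most $33\,\Gamma$, with the following property. If $\phi:\R^2\to[0,1]$ and $v,\zeta:\R^2\to\mathbb C$ are bounded Borel functions and
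\begin{equation}\label{eq:lin}
v=\zeta+k*(\phi v),
\end{equation}
then $|v|\le\M*|\zeta|$. In particular, for all bounded Borel inputs,
\begin{equation}\label{eq:dom}
|\Psi(I)-\Psi(I')|\le\M*|I-I'| .
\end{equation}
\end{prop}

\begin{proof}
By considering $\operatorname{Re}(e^{i\theta}v)$ for all $\theta$, we may assume that $v$ and $\zeta$ are real. Subscripts $\pm$ denote positive and negative parts. Since $0\le\phi\le1$,
\[
v_\pm\le|\zeta|+k_+*v_\pm+k_-*v_\mp .
\]
Let $S=\sum_{j\ge0}k_+^{*j}$ and $G=S*|\zeta|$. Iteration gives $v_\pm\le G+S*k_-*v_\mp$. The radial density $S*k_-$ has mass $\|k_-\|_1/(1-\|k_+\|_1)<1$, so it lies below some radial probability density $P$. Substituting the inequality $v_\pm\le G+P*v_\mp$ into itself once and twice, we get
\[
v_\pm\le(\delta_0+P)*G+P^{*2}*v_\pm,\qquad
v_\pm\le(\delta_0+P+P^{*2})*G+P^{*3}*v_\mp .
\]
We average these two bounds and use $|v|=\max(v_+,v_-)=v_++v_-$. With $D=\frac12\max(P^{*2},P^{*3})$, this yields
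\[
|v|\le\big(\delta_0+P+\tfrac12P^{*2}\big)*G+D*|v| .
\]
By Lemma~\ref{lem:overlap}, $\|D\|_1\le1-0.305/2$. Iterating again, we obtain $|v|\le\M*|\zeta|$ with
\[
\M=\Big(\sum_{j\ge0}D^{*j}\Big)*\big(\delta_0+P+\tfrac12P^{*2}\big)*S .
\]
Since $1/\Gamma=1-\|k_+\|_1+\|k_-\|_1\le2(1-\|k_+\|_1)$, the mass of $S$ is at most $2\Gamma$. That of $\M$ is thus at most $\frac{2}{0.305}\cdot\frac52\cdot2\Gamma<33\,\Gamma$.

Finally, $v=\Psi(I)-\Psi(I')$ solves \eqref{eq:lin} with $\zeta=I-I'$ and $\phi=\int_0^1f'(\Psi(I')+\tau v)\,d\tau$.
\end{proof}

\begin{Rema}
Constant inputs show that the mass of $\M$ cannot be smaller than $\Gamma$. The range $\mu<\mu_0$ cannot be replaced by $\mu<(1+\delta)\mu_0$ for any $\delta>0$. Indeed, for $0<\epsilon<1$ the DoG $\hat\omega(\xi)=e^{-\epsilon^2|\xi|^2}-\epsilon e^{-|\xi|^2}$ has $\|\omega\|_1\le1+\epsilon$ and $\max\hat\omega>\hat\omega(0)=1-\epsilon$. At $\mu=1/\max\hat\omega$ the gain $\Gamma$ is finite, yet a plane wave solves \eqref{eq:lin} with $\phi=1$ and $\zeta=0$. For $\phi=1$, Proposition~\ref{prop:dom} is a norm-controlled inversion result for $\delta_0-k$; see \cite{nikolski,ohrysko} for this type of question without rotational symmetry.
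\end{Rema}

From now on $u=\Psi(I)$, with $I$ as in \eqref{eq:input}. This function is $2\pi$-periodic in $x_2$. For such functions we write $u(t)=u(t,\cdot)$, a function on $\T$.

\begin{lem}\label{lem:var}
Let $\omega$ be radial and $\mu<\mu_0$. There is a positive measure $m$ on $(0,\infty)$, of mass at most $33\,\Gamma$, such that
\begin{equation}\label{eq:incr}
\|u(t')-u(t)\|_\infty\le\|g\|_\infty\,m((t,t']),\qquad 0\le t<t',
\end{equation}
and, for every bounded interval $J\subset(0,\infty)$,
\begin{equation}\label{eq:morrey}
\int_J\sqrt t\,dm(t)\le C\,\Gamma\sqrt{|J|}.
\end{equation}
Moreover, \eqref{eq:morrey} holds for each translate $E\mapsto m(E+h)$ with $h\ge0$.
\end{lem}

\begin{proof}
Let $\nu$ be the image of $\M$ under $x\mapsto x_1$. For $E\subset(0,\infty)$ put $m(E)=\nu(E)+\nu(E+\ell)$, omitting the second term if $\ell=\infty$. As $\nu$ is even, $m$ has mass at most $33\,\Gamma$. Inequality \eqref{eq:incr} is \eqref{eq:dom} applied to $I$ and its translate by $(t'-t,0)$.

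Apart from an atom at $0$, the measure $\nu$ is a mixture of the projections of the $\sigma_r$, whose densities are $\pi^{-1}(r^2-t^2)^{-1/2}$ on $(-r,r)$. For each of them,
\[
\int_{J\cap(0,r)}\frac{\sqrt t\,dt}{\pi\sqrt{r^2-t^2}}\le\int_{J\cap(0,r)}\frac{dt}{\pi\sqrt{r-t}}\le\sqrt{|J|}.
\]
So $\nu$ satisfies \eqref{eq:morrey}. This property passes to $\nu(\cdot+h)$ for $h\ge0$, because $\sqrt t\le\sqrt{t+h}$.
\end{proof}

We can now state the main result.

\begin{TheoPrinc}\label{thm:main}
Let $\omega$ be radial, let $\mu<\mu_0$, and let $I$ be given by \eqref{eq:input}. Set
\[
\Lambda=1+\Gamma^2\|f''\|_\infty\big(\|p\|_{\Lip}+\|g\|_{\Lip}\big).
\]
Then, for every $N\ge2$,
\[
T_N(\Psi(I))\le C\,\Gamma^2\Lambda^2\,\frac{\|g\|_{\Lip}}{N^{3/2}},\qquad
R_N(\Psi(I))\le9\,\Gamma\,\frac{\|g\|_\infty}{N},
\]
where $C$ is an absolute constant.
\end{TheoPrinc}

No smoothness or moment of $\omega$ is assumed, and the input need not be small. The idea is to freeze the coefficient of the differentiated equation in the variable $x_1$. For connections of length $r$, freezing causes an error of size $(r/L)^{1/2}$, while averaging over their directions gains a factor $(qr)^{-1/2}$. The length $r$ cancels in the product.

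\begin{proof}
By \eqref{eq:incr}, for every $x_2$,
\begin{equation}\label{eq:tv}
\Var\big(u(\cdot,x_2);[0,\infty)\big)\le33\,\Gamma\|g\|_\infty .
\end{equation}
Hence $4NR_N(u)\le33\,\Gamma\|g\|_\infty$, which gives the second bound.

For the first one, fix a window and $h>0$. Let
\[
v(t)=u(t+h)-u(t),\quad \zeta(t)=I(t+h)-I(t),\quad \phi=\int_0^1f'(u+\tau v)\,d\tau,\quad y=\phi v .
\]
Then $v=\zeta+k*y$. Moreover $\zeta(t)=0$ for $t\ge0$, and $\int_\R\|\zeta(t)\|_{\Lip}\,dt\le2h\|g\|_{\Lip}$.

\smallskip
\emph{Step 1: regularity in $x_2$.}
By \eqref{eq:dom}, $\Lip u(t)\le33\,\Gamma(\Lip p+\Lip g)$, so that $\Lip\phi(t)\le33\Lambda/\Gamma$ for all $t$. Let $\nu$ and $\bar k$ be the images of $\M$ and $|k|$ under $x\mapsto x_1$. Proposition~\ref{prop:dom} gives $\|v(\cdot)\|_\infty\le\nu*\|\zeta(\cdot)\|_\infty$. If $\nabla_s$ is the difference quotient of step $s$ in $x_2$, then
\[
\nabla_sv=\nabla_s\zeta+k*\big(v(\cdot,\cdot+s)\,\nabla_s\phi\big)+k*(\phi\,\nabla_sv).
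\]
A second application of Proposition~\ref{prop:dom} therefore gives
\[
\Lip v(\cdot)\le\nu*\Big(\Lip\zeta(\cdot)+\frac{33\Lambda}{\Gamma}\,\bar k*\|v(\cdot)\|_\infty\Big).
\]
Let $y_n(t)$ be the Fourier coefficients of $y(t)$ in the basis $e_n(x_2)=e^{inx_2}$. By the Cauchy--Schwarz and Parseval relations, $\sum_n|y_n(t)|\le C\|y(t)\|_{\Lip}$. Integrating the above bounds in $t$, and using $\Gamma>1/2$, we find
\begin{equation}\label{eq:y}
\int_\R\sum_{n\in\Z}|y_n(t)|\,dt\le C\,\Gamma\Lambda\,\|g\|_{\Lip}\,h .
\end{equation}

\emph{Step 2: the frozen equation.}
On the space $C(\T)$ of continuous complex functions, define
\[
Kw=\int_{\R^2}k(z)\,e^{iqz_1}\,w(\cdot-z_2)\,dz,\qquad B(t)=\big(\mathrm{Id}-K\phi(t)\big)^{-1},
\]
where $\phi(t)$ acts by multiplication. The inverse exists because $\|K\|\le\|k\|_1<1$. If $w=B(t)w_0$, then $e^{-iqx_1}w(x_2)$ solves \eqref{eq:lin} with coefficient $\phi(t,x_2)$ and source $e^{-iqx_1}w_0(x_2)$. Thus $\|B(t)\|\le33\,\Gamma$. Put $m_h=m+m(\cdot+h)$. By the resolvent identity and \eqref{eq:incr},
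\[
\|B(t')-B(t)\|\le(33\,\Gamma)^2\|f''\|_\infty\|g\|_\infty\,m_h((t,t']),\qquad0\le t<t' .
\]
Set $A(t)=\eta(t)B(t)$. For every compact interval $J\subset\R$, the variation of $A$ in operator norm satisfies
\[
\Var(A;J)\le33\,\Gamma\Var(\eta;J)+(33\,\Gamma)^2\|f''\|_\infty\|g\|_\infty\int_{J\cap(0,\infty)}\eta\,dm_h .
\]
Here $\Var(\eta;J)\le\min(2,\pi|J|/L)\le\sqrt{2\pi|J|/L}$, and $\eta(t)\le\sqrt{\pi t/L}$ for $t\ge0$. By \eqref{eq:morrey},
\begin{equation}\label{eq:A}
\Var(A;J)\le C\,\Gamma\Lambda\sqrt{|J|/L}.
\end{equation}

\emph{Step 3: averaging over directions.}
For $t\ge0$ we have $v(t)=(k*y)(t)$, and so $(\mathrm{Id}-K\phi(t))v(t)=(k*y)(t)-Ky(t)$. We apply $e^{iqt}A(t)$, integrate, and replace $t$ by $t+z_1$ in the convolution term. This gives
\begin{equation}\label{eq:identity}
\int_\R\eta(t)e^{iqt}v(t)\,dt=\int_\R e^{iqt}\sum_{n\in\Z}y_n(t)\,E_n(t)\,dt,
\end{equation}
where
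\[
E_n(t)=\int_{\R^2}k(z)\,e^{i(qz_1-nz_2)}\,\big[A(t+z_1)-A(t)\big]e_n\,dz\ \in C(\T).
\]
All sums and integrals converge absolutely, by \eqref{eq:y}.

Van der Corput's lemma \cite[Ch.~VIII, \S1]{stein} bounds the integral of $e^{is\cos\theta}$ over any interval of length at most $2\pi$ by $Cs^{-1/2}$, for $s>0$. After integration by parts, every function $\beta$ of bounded variation satisfies
\[
\Big|\int_0^{2\pi}e^{is\cos(\theta-\theta_0)}\beta(\theta)\,d\theta\Big|\le Cs^{-1/2}\big(\|\beta\|_\infty+\Var(\beta;[0,2\pi])\big).
\]
We use this on each circle $|z|=r$, where $k$ is constant. There $s=r\sqrt{q^2+n^2}\ge qr$, and $\beta(\theta)$ is the value of $[A(t+r\cos\theta)-A(t)]e_n$ at a given point of $\T$. The last factor is at most $3\Var(A;[t-r,t+r])$. Hence, by \eqref{eq:A},
\[
\|E_n(t)\|_\infty\le C\,\Gamma\Lambda\int_{\R^2}|k(z)|\,\frac{1}{\sqrt{q|z|}}\sqrt{\frac{|z|}{L}}\;dz\le\frac{C\,\Gamma\Lambda}{\sqrt N}.
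\]

\emph{Step 4: conclusion.}
Let $\psi(t)=\eta(t)e^{iqt}$, which is $C^1$ with compact support. We insert the last bound and \eqref{eq:y} in \eqref{eq:identity}, divide by $h$ and let $h\to0$. We obtain
\[
\Big\|\int_\R u(t)\,\psi'(t)\,dt\Big\|_\infty\le C\,\Gamma^2\Lambda^2\|g\|_{\Lip}\,N^{-1/2}.
\]
Now $\psi'=iq\psi+\eta'e^{iqt}$. On the window, $\eta'e^{iqt}$ is a sum of two exponentials with frequencies $2\pi(N\pm1)/L$ and coefficients of modulus $\pi/(2L)$. It therefore has a primitive that vanishes at both ends and is bounded by $1/(N-1)$. By \eqref{eq:tv}, its integral against $u$ is at most $33\,\Gamma\|g\|_\infty/(N-1)$. Thus
\[
q\,\Big\|\int_\R u(t)\,\psi(t)\,dt\Big\|_\infty\le C\,\Gamma^2\Lambda^2\|g\|_{\Lip}\,N^{-1/2},
\]
and it remains to multiply by $4/(qL)=2/(\pi N)$.
\end{proof}

\section{Extremal examples}

In this section $\ell=\infty$. The examples are driven by the jump of the mean firing rate across the edge of the stimulus,
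\[
d=\langle f(p+g)-f(p)\rangle .
\]
It is non-zero in both experiments of \cite{tpc}. For the MacKay input with $f=\tanh$ and $0<\varepsilon\le1$, we have $d\ge\varepsilon/\cosh^2(2)$. For the Billock--Tsou input, the response used there is $f(s)=(1+e^{1/4-s})^{-1}-(1+e^{1/4})^{-1}$. Then
\[
f(s)+f(-s)=\frac{\sinh(1/4)}{1+\cosh(1/4)}-\frac{\sinh(1/4)}{\cosh s+\cosh(1/4)}>0\qquad(s\ne0),
\]
so again $d>0$.

All our kernels satisfy $\hat\omega(\xi_1,n)=0$ for $\xi_1\in\R$ and $n\in\Z\setminus\{0\}$. The periodisation of $\omega$ in $x_2$ is then independent of $x_2$. Setting $\omega_1(t)=\int\omega(t,x_2)\,dx_2$, we get
\begin{equation}\label{eq:reduced}
\Psi(I)(x)=I(x)+w(x_1),\qquad w=\mu\,\omega_1*\langle f(I+w)\rangle .
\end{equation}
The output is thus exactly the stimulus plus a concentric pattern. If also $\int\omega=0$ and $\mu\le\mu_0/2$, then $w_0:=\mu\,\omega_1*\langle f(I)\rangle$ satisfies
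\begin{equation}\label{eq:born}
w_0(t)=\mu d\int_t^\infty\omega_1,\qquad
\|w-w_0\|_\infty\le\mu\|\omega_1\|_1\|w\|_\infty\le2\mu\|\omega_1\|_1\|w_0\|_\infty .
\end{equation}

\begin{TheoPrinc}\label{thm:sharp}
There are absolute constants $c>0$ and $N_0$ with the following property. Let $\ell=\infty$, $d\ne0$ and $N\ge N_0$. Each of the statements below holds for some $\mu\le\mu_0/2$ and some radial Schwartz kernel with $\hat\omega\ge0$ and $\hat\omega(0)=0$, the output being of the form \eqref{eq:reduced}.
\begin{enumerate}
\item[(i)] $T_N(\Psi(I))\ge c|d|N^{-3/2}$. Moreover, $w$ takes values of alternating signs and of modulus at least $c|d|N^{-3/2}$ at the $2N$ points $\pi,3\pi,\dots,(4N-1)\pi$.
\item[(ii)] $R_N(\Psi(I))\ge c|d|N^{-1}$.
\end{enumerate}
\end{TheoPrinc}

\begin{proof}
(i) We use a multiplier supported in a thin annulus, as in the theory of Bochner--Riesz means \cite[Ch.~IX]{stein}. Fix a smooth even probability density $H$ supported in $(-1,1)$. Its Fourier transform satisfies $\hat H\ge\cos1>1/2$ on $[0,1]$. Put $L=4\pi N$ and
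\[
\hat\omega(\xi)=H\big(L(|\xi|-\tfrac12)\big).
\]
This function is supported in $\{1/4<|\xi|<3/4\}$, so \eqref{eq:reduced} holds. Fourier inversion gives
\begin{equation}\label{eq:omega1}
\omega_1(t)=\frac{1}{\pi L}\,\hat H(t/L)\cos(t/2),\qquad\|\omega_1\|_1\le C .
\end{equation}
Integrating by parts twice, we find, uniformly in $t\in\R$,
\begin{equation}\label{eq:theta}
\int_t^\infty\omega_1=-\frac{1}{2\pi^2N}\Big[\hat H(t/L)\sin(t/2)+O(N^{-1})\Big].
\end{equation}
By \eqref{eq:born}, for $\mu\le\mu_0/2$,
\[
w(t)=-\frac{\mu d}{2\pi^2N}\Big[\hat H(t/L)\sin(t/2)+O(N^{-1}+\mu)\Big].
\]
Choose absolute constants $N_0$ and $\mu_*$ so that both error terms are at most $1/4$ when $N\ge N_0$ and $\mu\le\mu_*$. At the $2N$ stated points, $w$ then alternates in sign and $|w|\ge\mu|d|/(8\pi^2N)$. The window $[0,L]$ has $q=1/2$ and $\frac4L\int\eta(t)\sin^2(qt)\,dt=1$. Taking the imaginary part in \eqref{eq:T}, we get
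\begin{equation}\label{eq:lower}
T_N(\Psi(I))\ge\frac{\mu|d|}{8\pi^2N}.
\end{equation}
It remains to see how large $\mu$ may be. By the Cauchy--Schwarz and Plancherel relations,
\[
\|\omega\|_1\le\big\|(1+|x|^2/L^2)^{-1}\big\|_2\,\big\|(1+|x|^2/L^2)\,\omega\big\|_2
\le CL\,\|(1-L^{-2}\Delta)\hat\omega\|_2\le C\sqrt L,
\]
since $(1-L^{-2}\Delta)\hat\omega$ is bounded by $C$ and its support has area at most $C/L$. We may therefore take $\mu=cN^{-1/2}$.

(ii) Let $\omega^0$ be the kernel of (i) for $N=N_0$, and let $\Theta(t)=\int_t^\infty\omega^0_1$. This is an odd Schwartz function, so $|\Theta(t)|\le C\min(|t|,|t|^{-1})$. By \eqref{eq:theta}, $\Theta(\pi)<0<\Theta(3\pi)$. For $\rho\ge4$ put
\[
\omega(x)=\frac1{N+1}\sum_{j=0}^N\rho^{-2j}\omega^0(\rho^{-j}x),\qquad\text{so that}\qquad
w_0(t)=\frac{\mu d}{N+1}\sum_{j=0}^N\Theta(\rho^{-j}t).
\]
Here $\hat\omega$ is supported in $\{|\xi|<3/4\}$, and $\|\omega\|_1\le\|\omega^0\|_1$. The last sum is bounded by an absolute constant. At $t=s\rho^n$, with $s\in\{\pi,3\pi\}$ and $0\le n\le N$, it equals $\Theta(s)+O(1/\rho)$. Fix $\rho$ large and $\mu$ small, both absolute. By \eqref{eq:born}, $w$ alternates in sign at these $2N+2$ points, with modulus at least $c|d|/N$.
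\end{proof}

\begin{Rema}
For each of the two pairs of input and response function recalled above, the supremum of $T_N(\Psi(I))$ over radial kernels with $\hat\omega(0)\le0$ and over $\mu<\mu_0$ is therefore of exact order $N^{-3/2}$. For the MacKay input it is of exact order $\varepsilon N^{-3/2}$, uniformly in $0<\varepsilon\le1$. The kernels of Theorem~\ref{thm:sharp} have a non-zero critical wavenumber, as required in \cite{tpc}, but they depend on $N$ and are not DoGs.
\end{Rema}

We finally drop isotropy, while staying in the contraction regime.

\begin{TheoPrinc}\label{thm:aniso}
Let $\ell=\infty$ and $d\ne0$. In each case below there are a kernel $\omega\in L^1(\R^2)$, even in each variable and with $\hat\omega(0)\le0$, and a coupling $\mu<\mu_0$, for which the stated bound holds.
\begin{enumerate}
\item[(i)] For every $N\ge N_0$: $\ T_N(\Psi(I))\ge c|d|N^{-1}$.
\item[(ii)] Suppose that $\langle p\rangle=0$ and that, for some $b>0$, $f(s)=s$ when $|s|\le\|p\|_\infty+b$. Then, for every $N\ge2$: $\ T_N(\Psi(I))\ge\frac14\min(b,|d|/2)$.
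\end{enumerate}
\end{TheoPrinc}

For the Billock--Tsou input, (ii) applies to every admissible $f$ that is the identity near $0$ and for which $f(s)+f(-s)$ is non-negative and not identically zero on $[0,1]$.

\begin{proof}
In both cases we take $\omega(x)=\omega_1(x_1)\chi_{(-\pi,\pi)}(x_2)/(2\pi)$. Then \eqref{eq:reduced} holds and $\|\omega\|_1=\|\omega_1\|_1$.

(i) Let $\omega_1$ be given by \eqref{eq:omega1}. The proof of \eqref{eq:lower} is unchanged, and $\mu$ may now be an absolute constant.

(ii) Replacing $f$ by $-f(-\,\cdot)$ and $I$ by $-I$ if necessary, assume that $d>0$. Set
\[
\beta=\min(b,d/2),\qquad r=2^{-1/(2N)},\qquad\mu=\frac{2}{r+r^{-1}}<1 .
\]
We first solve \eqref{eq:reduced} with the measure $\omega_1=-\frac12(\delta_1+\delta_{-1})$. The solution is constant on each interval $[n,n+1)$. Its values form the fixed point of the contraction of $\ell^\infty(\Z)$ given by
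\[
(\Phi w)_n=-\frac\mu2\big(F_{n-1}(w_{n-1})+F_{n+1}(w_{n+1})\big),
\]
where $F_n(s)=\langle f(p+g+s)\rangle$ for $n<0$ and $F_n(s)=\langle f(p+s)\rangle$ for $n\ge0$. Each $F_n$ is non-decreasing and $1$-Lipschitz. Also $F_{-1}(0)=d$, and $F_0(s)=s$ for $|s|\le b$. Write $w\preceq w'$ if $(-1)^{n+1}(w'_n-w_n)\ge0$ for all $n$. The map $\Phi$ preserves this order.

Let $w^*<0$ be the solution of $w^*=-\mu F_{-1}(w^*)$, and let $y^*=F_{-1}(w^*)$. From $y^*\ge d+w^*=d-\mu y^*$ we get $y^*\ge d/2\ge\beta$. Define
\[
\underline w_n=w^*\quad(n<0),\qquad\underline w_n=\beta(-r)^{n+1}\quad(n\ge0).
\]
Then $(\Phi\underline w)_n=\underline w_n$ for $n\notin\{-1,0\}$, whereas
\[
(\Phi\underline w)_{-1}=-\tfrac\mu2(y^*-\beta r)\ge-\mu y^*=\underline w_{-1},\qquad
(\Phi\underline w)_0=-\tfrac\mu2(y^*+\beta r^2)\le-\beta r=\underline w_0 .
\]
So $\underline w\preceq\Phi\underline w$, and by iteration $\underline w\preceq w$. In particular $(-1)^{n+1}w_n\ge\beta/2$ for $0\le n<2N$. On the window $[0,2N]$, where $q=\pi$, this gives $-w(t)\sin(\pi t)\ge\frac\beta2\sin^2(\pi t)$. The expression in \eqref{eq:T} is thus at least $\beta/2$.

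To obtain an integrable kernel, replace $\delta_{\pm1}$ by the uniform probability densities on $(\pm1-\epsilon,\pm1+\epsilon)$. Then $\mu_0=1>\mu$. By induction, the $j$-th fixed-point iterate of \eqref{eq:reduced} starting from $0$ is unchanged at distance more than $j\epsilon$ from $\Z$. The iterates converge at the rate $\mu^j$, uniformly in $\epsilon$. Hence the new solutions converge to $w$, boundedly and pointwise off $\Z$, as $\epsilon\to0$. For small $\epsilon$ we get $T_N(\Psi(I))\ge\beta/4$.
\end{proof}

\section{Conclusions}

We have found the largest order of contrast that the model of \cite{tpc} can give to the MacKay and Billock--Tsou rings. Over radial kernels without net excitation and over all couplings below $\mu_0$, it is $N^{-3/2}$ for a tunnel with $N$ periods and $N^{-1}$ for freely spaced rings. The constants have not been optimised.

This qualifies the conclusion of \cite{tpc} on anisotropy. Isotropic connections can produce as many rings as one wishes, but in this regime their contrast must vanish as their number grows. Theorem~\ref{thm:aniso} shows that anisotropic connections are not subject to this restriction.

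Our results concern static inputs of the form \eqref{eq:input} and a one-layer field, and anisotropy here means a non-radial convolution kernel. They do not cover flicker, orientation columns, or couplings between $\mu_0$ and the bifurcation point.

\end{document}
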